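# A Short Proof of Robust Existence for Modular Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Mohri and Zhong (2026) showed that frozen generative experts can be combined by one normalized gate with a guarantee against every mixture of the source datasets. Their proof rests on Kakutani's fixed-point theorem and Berge's maximum theorem. We prove the full result, including the exact saddle point, from the extreme value theorem and the AM–GM inequality. We replace each divergence by its negative exponential, which is a bounded concave function of the gate. The robust gate then solves a least-squares problem, and expanding one square verifies it. The proof also covers experts that assign zero probability to some data, for which the payoff of the game can be discontinuous.

## 1. Introduction

A gate over pre-trained, domain-specific experts is most useful if it works whatever the mixture of domains at test time. The main theorem of Cortes, Mohri and Zhong (2026, Theorem 3.3, "Robust Existence") provides such a gate. It asserts that a game between the gate and an adversarial mixture has a saddle point. It also bounds the divergence of the resulting model by a capacity cost minus an overlap gain and a diversity gain.

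Their proof raises two questions. First, *simplicity:* can the saddle point be obtained directly, without a fixed-point, minimax or separation theorem? Second, *generality:* can specialized experts, whose divergence on other domains is infinite, be treated without an extra argument? One change of variables answers both.

**Contributions.** (1) *An elementary proof:* We prove the Robust Existence theorem (Theorem 3.2) by minimizing two explicit continuous functions. No result of the original paper is used. (2) *Infinite divergences:* The proof needs no positivity assumption on the experts, whereas the continuity used in the original proof can fail without one. (3) *Refinements:* The same argument sharpens the overlap gain and allows experts with mass outside the data.

**Organization.** Section 2 fixes the notation. Section 3 states the results and compares the proof with earlier ones. Appendices A.1 and A.2 contain the whole proof of the theorem, and Appendix A.3 proves the refinements.

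**Related Work.** The theorem, and the use of a softmax constant gate to bound the value, are due to Cortes et al. (2026). We keep that final calculation and replace their existence argument. The game is a constrained version of the one in the redundancy-capacity theorem (see Grünwald and Dawid, 2004; van Erven and Harremoës, 2014).

The devices we use are classical. Exp-concavity of the relative entropy is standard in online learning (Cesa-Bianchi and Lugosi, 2006; Kamalaruban et al., 2015). The nearest-point step goes back to von Neumann and Morgenstern (1944) and, for an orthant, to Blackwell (1956). Its conclusion is a case of the theorem of Fan, Glicksberg and Hoffman (1957). Squared positive parts appear in the minimax proofs of Brown and von Neumann (1950), Nikaidô (1959) and Calder (2025). Our contribution is to combine these devices into a direct proof for this game.

## 2. Setup & Problem Formulation

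We use the setting of Cortes et al. (2026). Let $\hat{\mathsf p}_1,\dots,\hat{\mathsf p}_p$ be empirical distributions, and let $\mathcal X_0$ be the finite union of their supports. The experts $\hat\pi_1,\dots,\hat\pi_p$ are distributions on $\mathcal X_0$ with
$$\mathsf D_{\rm KL}(\hat{\mathsf p}_k\,\|\,\hat\pi_k)\le\epsilon_k<\infty .$$
Write $\Delta$ for the probability simplex in $\mathbb R^p$. A *gate* $g$ assigns a vector $g(x,\cdot)\in\Delta$ to each $x\in\mathcal X_0$ and defines $\pi_g(x)=\sum_k g(x,k)\hat\pi_k(x)$. The *normalized* gates form the set
$$\mathcal G_1=\Big\{g:\ Z_g:=\sum_{x\in\mathcal X_0}\pi_g(x)=1\Big\}.$$
This is a finite product of simplices cut by one linear equation, so it is compact and convex. It contains every constant gate.

For $\lambda\in\Delta$, let $\hat{\mathsf p}_\lambda=\sum_k\lambda_k\hat{\mathsf p}_k$. The payoff of the *linearized game* and the Jensen-Shannon divergence are
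$$\widetilde L(\lambda,g)=\sum_k\lambda_k\mathsf D_{\rm KL}(\hat{\mathsf p}_k\,\|\,\pi_g),\qquad 
\mathsf D^\lambda_{\rm JSD}=\sum_k\lambda_k\mathsf D_{\rm KL}(\hat{\mathsf p}_k\,\|\,\hat{\mathsf p}_\lambda).$$
Terms of weight zero are omitted, and $-\log 0=+\infty$. A pair $(\lambda^*,g^*)\in\Delta\times\mathcal G_1$ is a *saddle point* if
$$\widetilde L(\lambda,g^*)\le\widetilde L(\lambda^*,g^*)\le\widetilde L(\lambda^*,g)\qquad\text{for all }\lambda\in\Delta,\ g\in\mathcal G_1 .$$

Finally, put $S=\sum_k e^{\epsilon_k}$ and $\sigma_k=e^{\epsilon_k}/S$. The constant gate $g_\sigma(x,k)=\sigma_k$ gives the model $\pi_\sigma=\sum_k\sigma_k\hat\pi_k$. The *overlap gain* is
$$H^{\lambda}_\sigma(K|X)=\sum_k\lambda_k h_k,\qquad 
h_k=\mathbb E_{x\sim\hat{\mathsf p}_k}\Big[-\log\frac{\sigma_k\hat\pi_k(x)}{\pi_\sigma(x)}\Big].$$
Each $h_k$ is finite, because $\hat\pi_k>0$ on the support of $\hat{\mathsf p}_k$.

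## 3. Theoretical Analysis

### 3.1 Scores & Robust Existence

Define the *score* of a gate on domain $k$ by
$$u_k(g)=e^{-\mathsf D_{\rm KL}(\hat{\mathsf p}_k\|\pi_g)}=\prod_{x\in\operatorname{supp}\hat{\mathsf p}_k}\Big(\frac{\pi_g(x)}{\hat{\mathsf p}_k(x)}\Big)^{\hat{\mathsf p}_k(x)},\tag{1}$$
and write $u=(u_1,\dots,u_p)$. An infinite divergence is simply a score of zero. Scores are weighted geometric means, so they have the following standard properties, proved in Appendix A.1.

**Lemma 3.1 (Scores).** *Each $u_k$ is a continuous concave function from $\mathcal G_1$ to $[0,1]$.*

**Theorem 3.2 (Robust Existence; Cortes et al., 2026).** *The game $\widetilde L$ has a saddle point in $\Delta\times\mathcal G_1$. For every saddle point $(\lambda^*,g^*)$ and every $\lambda\in\Delta$,*
$$\mathsf D_{\rm KL}(\hat{\mathsf p}_\lambda\,\|\,\pi_{g^*})\le\log\Big[\sum_{k=1}^pe^{\epsilon_k}\Big]-H^{\lambda^*}_\sigma(K|X)-\mathsf D^\lambda_{\rm JSD}.$$

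*Proof Sketch.* Let $\lambda^*$ attain $c=\min_\lambda\max_g\lambda\cdot u(g)$, and let $g^*$ minimize the squared shortfall $\sum_k(c-u_k(g))_+^2$. A nonzero shortfall, read as a mixture, would have a best response, and moving toward it would reduce the shortfall. So every score of $g^*$ is at least $c$, and AM–GM makes $(\lambda^*,g^*)$ a saddle point. Comparison with $g_\sigma$ gives the bound. Appendix A.2 has the complete proof. ∎

### 3.2 Comparison with Earlier Proofs

**The Fixed-Point Route.** The original proof forms two best-response correspondences and checks that their values are convex. It then obtains closed graphs from Berge's theorem and applies Kakutani's theorem. Here these steps are replaced by two minimizations and the two displays (2) and (3) of Appendix A.2.

The appeal to Berge's theorem also uses continuity of $\widetilde L$. This holds when all experts are positive on $\mathcal X_0$, but it can fail for experts with disjoint supports. Take $\hat{\mathsf p}_1=\hat\pi_1=\delta_a$ and $\hat{\mathsf p}_2=\hat\pi_2=\delta_b$ with $a\ne b$. The constant gate $(1-s,s)$ has payoff
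$$-\lambda_1\log(1-s)-\lambda_2\log s .$$
With $\lambda_2=1/n$, this tends to $1$ along $s=e^{-n}$ and to $0$ along $s=1/n$. Thus $\widetilde L$ has no limit at $\lambda_2=s=0$. The scores in this example are just $1-s$ and $s$.

**The Minimax Route.** One could instead quote the theorem of Fan (1953) or Sion (1958). That places the existence argument inside the citation, and the usual real-valued statements still leave infinite payoffs to be handled.

The closest self-contained argument we know is Calder's (2025) simplification of Nikaidô's proof. It assumes a continuous real-valued payoff. It minimizes an integral over both strategy sets, differentiates under the integral sign, and cancels a fourfold integral by skew-symmetry. Fixing the level $c$ first lets us use a sum of $p$ squares and move only the gate, with no integration or differentiation.

### 3.3 Refinements

The next two statements are proved in Appendix A.3. Neither is needed for Theorem 3.2.

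**Corollary 3.3 (Sharper Overlap Gain).** *The saddle point constructed in Appendix A.2 satisfies, for all $\lambda\in\Delta$,*
$$\mathsf D_{\rm KL}(\hat{\mathsf p}_\lambda\,\|\,\pi_{g^*})\le\log S-\log\Big[\sum_k\lambda^*_ke^{h_k}\Big]-\mathsf D^\lambda_{\rm JSD}.$$

By Jensen's inequality, the new overlap term is at least $H^{\lambda^*}_\sigma(K|X)$. It is strictly larger unless $h_k$ is constant on the support of $\lambda^*$.

As in the original proof, we have taken each expert to have total mass one on $\mathcal X_0$. Without this convention $\mathcal G_1$ can be empty, but that is the only obstruction.

**Proposition 3.4 (Mass Outside the Data).** *Theorem 3.2 remains true for experts that are distributions on a larger set than $\mathcal X_0$, provided $\mathcal G_1\neq\emptyset$.*

## 4. Conclusion

The Robust Existence theorem follows from the extreme value theorem, AM–GM and the expansion of a square. Scores remove the singularities of the relative entropy, and the robust gate is the one whose scores fall least short of a single level.

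## Appendix A. Proofs

We use two outside facts. A continuous real function on a nonempty compact set attains its extrema. The AM–GM inequality states that $G(a):=\prod_i a_i^{\alpha_i}\le\sum_i\alpha_ia_i$ for $a_i\ge0$ and positive weights $\alpha_i$ summing to one.

### A.1 Properties of the Scores

*Proof of Lemma 3.1.* By (1), $u_k$ is a geometric mean $G$ of nonnegative linear functions of $g$. Hence it is continuous, and AM–GM gives $0\le u_k(g)\le Z_g=1$. It remains to recall why $G$ is concave. For positive vectors $a,b$, $t\in[0,1]$ and $m=(1-t)a+tb$, AM–GM gives
$$(1-t)\frac{G(a)}{G(m)}+t\,\frac{G(b)}{G(m)}\le\sum_i\alpha_i\frac{(1-t)a_i+tb_i}{m_i}=1 .$$
Concavity extends to nonnegative vectors by continuity. ∎

### A.2 Robust Existence Proof

*Proof of Theorem 3.2.* Write $\|\cdot\|$ for the Euclidean norm, $a_+$ for the coordinatewise positive part, and $\mathbf 1=(1,\dots,1)$. Choose
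$$\lambda^*\ \text{ attaining }\ c=\min_{\lambda\in\Delta}\,\max_{g\in\mathcal G_1}\lambda\cdot u(g),\qquad 
g^*\ \text{ attaining }\ \min_{g\in\mathcal G_1}\big\|(c\mathbf 1-u(g))_+\big\| .$$
Both exist by compactness: $u$ is continuous, and the inner maximum is Lipschitz in $\lambda$ because $u$ is bounded.

**The Shortfall Vanishes.** Let $w=(c\mathbf 1-u(g^*))_+$ and suppose $w\ne0$. The definition of $c$, applied to the mixture $w/\sum_kw_k$, gives $g\in\mathcal G_1$ such that $d=c\mathbf 1-u(g)$ satisfies $w\cdot d\le0$. For $0<t\le1$, concavity gives, coordinatewise,
$$c\mathbf 1-u\big((1-t)g^*+tg\big)\le(1-t)w+td .$$
Since $a\le b$ implies $\|a_+\|\le\|b\|$, the minimality of $g^*$ yields
$$\|w\|^2\le\|(1-t)w+td\|^2\le(1-t)\|w\|^2+t^2\|d\|^2 .\tag{2}$$
So $\|w\|^2\le t\|d\|^2$, which is false for small $t$. Hence $w=0$, that is, $u_k(g^*)\ge c$ for every $k$.

**The Saddle Point.** For all $\lambda\in\Delta$ and $g\in\mathcal G_1$,
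$$\widetilde L(\lambda,g^*)\ \le\ -\log c\ \le\ -\log\big(\lambda^*\cdot u(g)\big)\ \le\ \widetilde L(\lambda^*,g).\tag{3}$$
The first inequality follows from $u_k(g^*)\ge c$, the second from the choice of $\lambda^*$, and the third from AM–GM. Taking $(\lambda,g)=(\lambda^*,g^*)$ shows that $\widetilde L(\lambda^*,g^*)=-\log c$. Thus (3) says that $(\lambda^*,g^*)$ is a saddle point.

**The Bound.** This step is the calculation of Cortes et al. (2026). By the definitions of $h_k$ and $\sigma_k$,
$$\mathsf D_{\rm KL}(\hat{\mathsf p}_k\,\|\,\pi_\sigma)=\mathsf D_{\rm KL}(\hat{\mathsf p}_k\,\|\,\hat\pi_k)-\log\sigma_k-h_k\le\log S-h_k .\tag{4}$$
So for any saddle point $(\lambda^*,g^*)$ and any $\lambda\in\Delta$,
$$\mathsf D_{\rm KL}(\hat{\mathsf p}_\lambda\,\|\,\pi_{g^*})+\mathsf D^\lambda_{\rm JSD}=\widetilde L(\lambda,g^*)\le\widetilde L(\lambda^*,g_\sigma)\le\log S-H^{\lambda^*}_\sigma(K|X).\tag{5}$$
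The equality in (5) is the identity $\log\frac{\hat{\mathsf p}_\lambda}{\pi_{g^*}}+\log\frac{\hat{\mathsf p}_k}{\hat{\mathsf p}_\lambda}=\log\frac{\hat{\mathsf p}_k}{\pi_{g^*}}$, summed over $k$ and $x$ with weights $\lambda_k\hat{\mathsf p}_k(x)$. Subtracting the finite quantity $\mathsf D^\lambda_{\rm JSD}$ gives the theorem. ∎

### A.3 Proofs of the Refinements

*Proof of Corollary 3.3.* By (4), $u_k(g_\sigma)\ge e^{h_k}/S$. The first two inequalities of (3), with $g=g_\sigma$, give $\widetilde L(\lambda,g^*)\le\log S-\log\sum_k\lambda_k^*e^{h_k}$. Now apply the equality in (5). ∎

*Proof of Proposition 3.4.* Let $\bar g$ be a gate that selects, at each $x$, an expert with the largest $\hat\pi_k(x)$. Then $\pi_{\bar g}\ge\pi_g$ on $\mathcal X_0$ for every gate $g$. Since $\mathcal G_1\ne\emptyset$, we have $Z_{\bar g}\ge1\ge Z_{g_\sigma}$. Some convex combination $g'$ of $\bar g$ and $g_\sigma$ therefore lies in $\mathcal G_1$, and $\pi_{g'}\ge\pi_\sigma$ on $\mathcal X_0$. By (4), $\mathsf D_{\rm KL}(\hat{\mathsf p}_k\,\|\,\pi_{g'})\le\log S-h_k$. The proof in Appendix A.2 now applies with $g'$ in place of $g_\sigma$ in (5). ∎
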